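# Optimal Error Rates for Learning with Good Distances in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**A dissimilarity function is strongly $(\epsilon,\gamma)$-good if every example, apart from mass $\epsilon$, is closer to a random example of its own class than to one of the other class with probability at least $(1+\gamma)/2$. A majority vote over about $1/\gamma^2$ random pairs then classifies well. We determine how far this guarantee can be improved for the Euclidean distance in a fixed dimension $p$, when $\epsilon$ and $\gamma$ are below a constant depending on $p$. Given $n$ pairs with $\gamma^{-2p/(p+1)}\le n\le\gamma^{-2}$, the minimax expected error is $\epsilon+\Theta(\sqrt{\epsilon r}+r)$, where $r=n^{-(p+1)}\gamma^{-2p}$. For larger $n$, the excess over $\epsilon$ acquires a factor $e^{-\Theta(n\gamma^2)}$. The lower bound realizes any convex combination of halfspaces, on a ball and up to scale, as the unweighted vote of a learning problem. The matching algorithm only compares distances. For $\epsilon=0$, allowing the classes to be reweighted by any fixed factor above one slows the rate to $n^{-1}\gamma^{-2p/(p+1)}$. For strongly good $l_1$ and $l_\infty$ distances in any fixed dimension, the rate is that of the line, up to logarithmic factors.**

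## 1 Introduction

When objects are described by pairwise dissimilarities, a theory of learning must say which dissimilarity functions are useful. Following the work of Balcan and Blum (2006) on similarities, Wang, Sugiyama, Yang, Hatano, and Feng (2009) gave an answer that depends only on the order of the dissimilarities. A positive and a negative example define a base classifier, which predicts the label of the nearer one. The dissimilarity is *strongly $(\epsilon,\gamma)$-good* if, on all but an $\epsilon$ fraction of the examples, a random base classifier is correct with probability at least $(1+\gamma)/2$. The unweighted vote of $n$ random pairs then has expected error at most $\epsilon+e^{-n\gamma^2/2}$. Their weaker notion of *$(\epsilon,\gamma,B)$-goodness* lets the pairs come from an unknown reweighting of the classes.

The dependence on $1/\gamma^2$ recurs in other theories of learning with similarities and comparisons (Balcan, Blum, & Srebro, 2008; Kar & Jain, 2011; Perrot & von Luxburg, 2019). For the Euclidean distance on $\mathbb R^p$, however, the base classifiers are halfspaces, and more is known. Alon, Gonen, Hazan, and Moran (2023) showed that the largest set shattered with margin $\gamma$ by convex combinations of halfspaces has size of order

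$$V=\gamma^{-2p/(p+1)}$$

(see da Cunha, Larsen, & Zou, 2026, for further bounds of this kind). For $\epsilon=0$ this gives error $O(V/n)$. To our knowledge, the smaller of $V/n$ and $e^{-n\gamma^2/2}$ is the best guarantee available from earlier work.

In this letter we find the optimal rates. The table lists the minimax expected errors for $\epsilon=0$, small $\gamma$, fixed $p$, and $n\le\gamma^{-2}$. Each entry is to be truncated at 1.

| Distance on $\mathbb R^p$ | Assumption | Minimax error |
|---|---|---|
| Euclidean | strongly $(0,\gamma)$-good | $\Theta((V/n)^{p+1})$ |
| Euclidean | $(0,\gamma,B)$-good, fixed $B>1$ | $\Theta(V/n)$ |
| $l_1$ or $l_\infty$ | strongly $(0,\gamma)$-good | $(n\gamma)^{-2}$, up to logarithmic factors |

On the line, for instance, both earlier guarantees need at least order $\gamma^{-2}$ pairs to reach error $\gamma$, whereas order $\gamma^{-3/2}$ is necessary and sufficient.

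The exponent $p+1$ appears because strong goodness makes the target classifier an average over the data distribution. The sample therefore estimates it directly, and further labels are needed only to correct the estimate. If a random base classifier separates two points with probability $\rho$, their estimation errors differ by about $\sqrt{\rho/n}$. So the error is constant to within $\gamma$ on cells of size $\rho=n\gamma^2$. There are about $(n\gamma^2)^{-p}$ such cells, and learning one offset per cell costs $(n\gamma^2)^{-p}/n=(V/n)^{p+1}$.

The same feature makes lower bounds difficult. Changing a label changes the vote, and every example added to steer the vote must itself be classified with a margin. Our main construction resolves this circularity.

Section 2 gives the construction and the lower bounds. Section 3 presents the matching algorithm, section 4 treats the $l_1$ and $l_\infty$ distances, and section 5 concludes.

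## 2 Theory

We first build problems with a prescribed vote and then apply them to the two notions of goodness in turn.

**2.1 Notations.** Until section 4, $d(x,x')=|x-x'|$ is the Euclidean distance on $\mathbb R^p$, and $U$ is the closed unit ball. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise.

A problem consists of class distributions $P_+,P_-$ and a class prior. Its base classifiers and its *vote* are

$$h_{a,b}(x)=\operatorname{sgn}[d(x,b)-d(x,a)],\qquad f(x)=E_{a\sim P_+,\,b\sim P_-}h_{a,b}(x).$$

An example $(x,y)$ *has margin $\gamma$* if, for independent $x'\sim P_y$ and $x''\sim P_{-y}$,

$$\Pr(d(x,x')<d(x,x''))\ge(1+\gamma)/2. \tag{2.1}$$

This implies $yf(x)\ge\gamma$, and the converse holds when ties have probability zero. We state the definitions of Wang et al. (2009) for general measures.

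**Definition 1.** *The function $d$ is strongly $(\epsilon,\gamma)$-good if the examples with margin $\gamma$ have mass at least $1-\epsilon$. It is $(\epsilon,\gamma,B)$-good if the same holds when $x',x''$ in equation 2.1 are drawn from some distributions $\tilde P_\pm\le\sqrt B\,P_\pm$.*

A learner receives $n$ independent pairs from $P_+\times P_-$. It knows $\epsilon$, $\gamma$, and the class prior, and it may randomize. Let $\mathcal R_n(\epsilon,\gamma)$ be the minimax expected error over the problems for which $d$ is strongly $(\epsilon,\gamma)$-good. Our lower bounds use equal priors and hold even if the learner sees the coordinates of the points. Put

$$r=\min\{1,(V/n)^{p+1}\}=\min\{1,n^{-(p+1)}\gamma^{-2p}\}.$$

We write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This quantity is jointly convex, is subadditive over products, and does not increase under randomized maps. The affinity $1-H^2/2$ is multiplicative over products, and the *overlap* $\int\min(d\mu,d\nu)$ is at least half the squared affinity (see Tsybakov, 2009, chap. 2).

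**2.2 Lower Bounds for the Euclidean Distance.**

*2.2.1 Problems with a Prescribed Vote.* Let $\mathcal H=S^{p-1}\times[-2,2]$. For a signed measure $\lambda$ on $\mathcal H$, define

$$F_\lambda(x)=\int\operatorname{sgn}(\omega\cdot x-t)\,d\lambda(\omega,t).$$

The following theorem lets us choose the data in $U$ and the vote on $U$ independently of each other.

**Theorem 1.** *There are a constant $\kappa=\kappa(p)\in(0,1/16]$ and sets $O_\pm$ disjoint from $U$ with the following property. Let $Q_\pm$ be absolutely continuous distributions on $U$, let $\lambda$ be a distribution on $\mathcal H$, and let $0<m\le m_0:=\sqrt\kappa/2$. Then there is a problem $P=P[Q,\lambda,m]$ with equal priors such that:*

1. *$P_\pm$ equals $mQ_\pm$ on $U$, and its remaining mass lies in $O_\pm$.*
2. *For almost every $x\in U$, ties have probability zero and $f(x)=(\kappa-m^2)F_\lambda(x)$. Every example $(x,y)$ with $x\in O_y$ has margin $\kappa$.*
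3. *The laws of $n$ pairs from $P[Q,\lambda,m]$ and from $P[Q',\lambda',m]$ have overlap at least $\frac12e^{-2n\eta}$, where*
$$\eta=H^2(\lambda,\lambda')+Cm\,[H^2(Q_+,Q'_+)+H^2(Q_-,Q'_-)].$$
4. *If $\lambda'\le M\lambda$ with $M\ge1$, then $P[Q,\lambda',m]_\pm\le M\,P[Q,\lambda,m]_\pm$.*

**Proof.** Partition the sphere into measurable sets $S_1,\dots,S_J$, with $J\ge2$, such that $S_j$ lies within distance $1/100$ of a unit vector $e_j$. Set

$$\kappa=4^{-J},\qquad R_j=100^j,\qquad b_j=-R_je_j.$$

Layer 0 is $U$. Layer $j\ge1$ consists of the negative point $b_j$ and the positive closed ball of radius $R_j/5$ about $R_je_j$. The negative points form $O_-$, and the positive balls form $O_+$.

Both classes give layer $j$ the same mass $w_j$, where

$$w_0=m,\qquad w_1=2^{1-J}-m,\qquad w_j=2^{j-1-J}\quad(j\ge2).$$

Put $W_j=w_0+\dots+w_j$. For $j\ge1$ we have $W_j=2^{j-J}$, $W_{j-1}\le W_j/2$, and $w_j^2\ge\kappa$.

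On layer 0 we use $Q_\pm$. To define the positive examples of the other layers, let $\lambda_Q$ be the law of the *reversed* classifier $h_{b,a}$ for $(a,b)\sim Q_+\times Q_-$, regarded as a point of $\mathcal H$. Put

$$\Lambda=(1-m^2/\kappa)\lambda+(m^2/\kappa)\lambda_Q.$$

To generate a positive example of layer $j$, draw $(\omega,t)\sim\Lambda$. If $\omega\in S_j$, then with probability $\kappa/w_j^2$ output the mirror image

$$a=b_j+2(t-\omega\cdot b_j)\omega.$$

In all other cases output one of the two *padding points* $(1\pm\frac15)R_je_j$, with equal probabilities. The mirror image lies in the positive ball, since

$$|a-R_je_j|\le2|t|+2R_j|(\omega\cdot e_j)\omega-e_j|\le4+R_j/50\le R_j/5.$$

Also $t-\omega\cdot b_j>0$, so $h_{a,b_j}(x)=\operatorname{sgn}(\omega\cdot x-t)$. Claims 1 and 4 are immediate from the construction.

*The vote on $U$.* Seen from $x\in U$, the layers are strictly ordered by distance. Each layer has equal mass in the two classes, so pairs from different layers cancel. Within a layer $j\ge1$, the two padding points give the bisectors $e_j\cdot x=\pm R_j/10$, whose votes cancel. The mirror images of all layers together contribute $\kappa F_\Lambda(x)$.

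By Fubini's theorem, almost every $x$ lies on the bisector of a random pair with probability zero. For such $x$, the pairs within layer 0 contribute $-m^2F_{\lambda_Q}(x)$. The total is $(\kappa-m^2)F_\lambda(x)$.

*The margin outside $U$.* Let $x\in O_y$ lie in layer $j$. Its distances satisfy the following bounds:

- at most $0.4R_j$ to its own part of layer $j$;
- between $0.78R_j$ and $1.22R_j$ to the lower layers;
- between $1.8R_j$ and $2.2R_j$ to the opposite part of layer $j$;
- between $0.78R_i$ and $1.22R_i$ to a layer $i>j$.

Give a pair the score $1$ if its member of class $y$ is strictly closer to $x$, and $-1$ otherwise. A pair within layers $0,\dots,j$ scores $1$ unless both members lie below layer $j$. These pairs therefore contribute at least $W_j^2-2W_{j-1}^2\ge W_j^2/2\ge2\kappa$ to the expected score.

Among the remaining pairs, those from different layers cancel, and so do the padding pairs within each layer. The mirror pairs that are left have total mass at most $\kappa$. The expected score is thus at least $\kappa$, which proves claim 2.

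*Overlap.* Outside $U$, the measure $P_-$ depends only on $m$, and $P_+$ is obtained from $\Lambda$ by a randomized map depending only on $m$. Moreover $\lambda_Q$ is an image of $Q_+\times Q_-$. Hence $H^2(P_+,P'_+)+H^2(P_-,P'_-)\le\eta$.

The point $b_J$ always has mass $1/2$, and each padding point of layer $J$ has mass at least $3/16$. So both affinities are at least $3/8$. Since $z\ge e^{-2(1-z)}$ on $[3/8,1]$, the affinity of the two samples is at least $e^{-n\eta}$. Claim 3 follows. ∎

Next we write small bumps as combinations of halfspaces. Let $\mu$ be the uniform distribution on $\mathcal H$, and let $\|g\|$ be the norm of $L^2(\mu)$. Call $g$ *odd* if $g(-\omega,-t)=-g(\omega,t)$, and *even* if $g(-\omega,-t)=g(\omega,t)$. For even $g$ we have $F_{g\mu}=0$.

**Lemma 1.** *For each $K\ge1$ there are disjoint balls $U_1^\pm,\dots,U_K^\pm\subset U$ and odd functions $g_\alpha$, depending linearly on $\alpha\in\mathbb R^K$, such that*

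$$F_{g_\alpha\mu}=\pm\alpha_i\ \text{ on }U_i^\pm,\qquad\|g_\alpha\|^2\le CK^{1/p}|\alpha|^2.$$

**Proof.** Choose $2K$ disjoint balls in $U$ with radius $s=cK^{-1/p}$ and centers $c_i^\pm$. Let $U_i^\pm$ be the concentric balls of radius $s/2$. Fix a smooth radial function $\psi$, supported in the open unit ball and equal to 1 for $|x|\le1/2$. Put

$$\phi(x)=\sum_i\alpha_i\big[\psi((x-c_i^+)/s)-\psi((x-c_i^-)/s)\big],$$

$$u(\omega,t)=\frac{|S^{p-1}|}2\int_{\mathbb R}|z|^{p-1}\hat\phi(z\omega)e^{2\pi \mathrm izt}\,dz.$$

The function $u$ is real and even. Fourier inversion in polar coordinates gives $\phi(x)=E_\omega u(\omega,\omega\cdot x)$, with $\omega$ uniform on the sphere.

Let $g^0=2\partial_tu$ for $|t|\le1$, and $g^0=0$ elsewhere. Plancherel's theorem, the Cauchy–Schwarz inequality, and the disjointness of the bumps give

$$\|g^0\|^2\le C\int|\xi|^{p+1}|\hat\phi|^2\,d\xi\le C\|\phi\|_{L^2}\|\nabla^{p+1}\phi\|_{L^2}\le C|\alpha|^2/s.$$

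Integration in $t$ shows that $F_{g^0\mu}=\phi-\phi_0$ on $U$, where $\phi_0=\frac12E_\omega[u(\omega,1)+u(\omega,-1)]$ is a constant. Since $\phi$ vanishes on the unit sphere, $|\phi_0|\le\|g^0\|$. Now take

$$g_\alpha=g^0+2\phi_0\,(I[t<-1]-I[t>1]).$$

Then $F_{g_\alpha\mu}=\phi$ on $U$ and $\|g_\alpha\|\le3\|g^0\|$. ∎

We place the data on these balls. For $I\subseteq\{1,\dots,K\}$, $\sigma\in\{\pm1\}^I$, and $0<\beta\le1$, let $Q_y^\sigma$ spread mass $(1\pm y\beta\sigma_i)/(2|I|)$ uniformly over $U_i^\pm$ for each $i\in I$. The *likelier label* on $U_i^\pm$ is $\pm\sigma_i$. Two sign vectors are *neighbors* if they differ in one coordinate. Assouad's argument takes the following form.

**Lemma 2.** *Suppose that $H^2(\lambda^\sigma,\lambda^{\sigma'})\le\eta_0$ for all neighbors $\sigma,\sigma'$. Then every learner has, on some problem $P[Q^\sigma,\lambda^\sigma,m]$, expected error at least*

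$$\frac{m(1-\beta)}2+\frac{m\beta}4\exp\Big(-Cn\Big(\eta_0+\frac{m\beta^2}{|I|}\Big)\Big).$$

**Proof.** The error on $U$ equals $m(1-\beta)/2$ plus $m\beta$ times the fraction of $\bigcup_{i\in I}(U_i^+\cup U_i^-)$ on which the prediction is not the likelier label. For neighbors,

$$H^2(Q^\sigma_y,Q^{\sigma'}_y)=(\sqrt{1+\beta}-\sqrt{1-\beta})^2/|I|\le2\beta^2/|I|.$$

Fix $x\in U_i^\pm$ and neighbors differing in coordinate $i$. Their likelier labels at $x$ are opposite, so the two probabilities of missing that label sum to at least the overlap. Apply claim 3 of theorem 1 and average over $\sigma$ and $x$. ∎

*2.2.2 Strong $(\epsilon,\gamma)$-Goodness.* We now choose as many bumps as $n$ pairs fail to resolve.

**Theorem 2.** *If $0\le\epsilon\le c$ and $0<\gamma\le c$, then for every $n\ge1$,*

$$\mathcal R_n(\epsilon,\gamma)\ge\epsilon+c\,e^{-Cn\gamma^2}(\sqrt{\epsilon r}+r).$$

**Proof.** Let $A=2\gamma/\kappa$ and

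$$K=\max\big\{1,\ \lfloor\min\{(n\gamma^2)^{-p},\,c_1V\}\rfloor\big\},$$

where $c_1\le1$ is a small constant. For small $\gamma$ we have $K\le c_1V$. Lemma 1 then gives, for all $\sigma\in\{\pm1\}^K$,

$$\|g_{A\sigma}\|^2\le C\gamma^2K^{1+1/p}\le Cc_1^{1+1/p}\le1/4.$$

Let $\lambda^\sigma$ have density $1+2\max(g_{A\sigma},0)-\int|g_{A\sigma}|\,d\mu$ with respect to $\mu$. Because $g_{A\sigma}$ is odd, this is a probability density and $F_{\lambda^\sigma}=F_{g_{A\sigma}\mu}$. The density is at least $1/2$, so neighbors satisfy

$$H^2(\lambda^\sigma,\lambda^{\sigma'})\le2\|g_{A(\sigma-\sigma')}\|^2\le C\gamma^2K^{1/p}\le C(\gamma^2+1/n).$$

Take $I=\{1,\dots,K\}$, assume $\epsilon\le m_0/4$, and set

$$\Delta=\frac{m_0}4(\sqrt{\epsilon r}+r),\qquad m=2\epsilon+\Delta\le m_0,\qquad\beta=\Delta/m.$$

In $P[Q^\sigma,\lambda^\sigma,m]$, almost every example in $U$ with the likelier label has margin $(\kappa-m^2)A\ge\gamma$. The examples outside $U$ have margin $\kappa\ge\gamma$. The remaining examples have mass $m(1-\beta)/2=\epsilon$. Thus $d$ is strongly $(\epsilon,\gamma)$-good for each of these problems.

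Both $(n\gamma^2)^{-p}/n$ and $V/n$ are at least $r$, so $K\ge c\,nr$. Also $m\ge m_0(\epsilon+r)/4$, which gives $m\beta^2=\Delta^2/m\le r$. Hence $nm\beta^2/K\le C$. Lemma 2 now gives error at least $\epsilon+\frac14\Delta e^{-C(1+n\gamma^2)}$. ∎

*2.2.3 $(0,\gamma,B)$-Goodness.* Under reweighting, the examples outside $U$ need not reveal anything about the vote. The rate then becomes $1/n$.

**Theorem 3.** *For every $B>1$ there is $c_B=c_B(p)>0$ such that, for $0<\gamma\le c_B$ and all $n\ge1$, the minimax expected error under $(0,\gamma,B)$-goodness lies between $c_B\min\{1,V/n\}$ and $C\min\{1,V/n\}$.*

**Proof.** The upper bound combines known results. Any $k$ points in $\mathbb R^p$ have a $\pm1$ labeling whose sum over each halfspace is $O(k^{1/2-1/(2p)})$ in absolute value (Matoušek, 1995; for $p=1$, alternate the labels). If a convex combination of halfspace classifiers realizes this labeling with margin $\gamma$, then $\gamma k\le Ck^{1/2-1/(2p)}$, that is, $k\le CV$. This is the bound of Alon et al. (2023).

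Thus the labelings of a finite set that are realizable with margin $\gamma$ have VC dimension at most $CV$. The $n$ pairs yield $n$ independent labeled examples. The one-inclusion rule, whose expected error is at most the VC dimension divided by $n+1$ (Haussler, Littlestone, & Warmuth, 1994), gives the upper bound.

For the lower bound, let

$$\zeta=\min\{1,\sqrt B-1\},\qquad A=\frac{4\gamma}{\kappa\zeta},\qquad K=\lfloor(\theta/A^2)^{p/(p+1)}\rfloor,$$

where $\theta=\theta(p)$ is small. We may assume $K\ge13$. We first show that many of the functions $g_{A\sigma}$ share an envelope with bounded integral.

For $|t|>1$, the proof of lemma 1 gives $|g_{A\sigma}|\le C\sqrt\theta\le1$. For $|t|\le1$, since $\psi$ is radial, it shows that $g_{A\sigma}$ coincides with

$$\bar g_\sigma(\omega,t)=\frac As\sum_i\sigma_i\Big[v\Big(\frac{t-\omega\cdot c_i^+}s\Big)-v\Big(\frac{t-\omega\cdot c_i^-}s\Big)\Big].$$

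Here $v$ is a fixed function that lies in $L^2(\mathbb R)$ together with all its derivatives. The formula defines $\bar g_\sigma$ on all of $\mathbb R^{p+1}$. For uniformly random $\sigma$, every $\omega\in\mathbb R^p$, and every partial derivative $\partial^\nu$ of order $|\nu|\le p+1$,

$$E_\sigma\int s^{2|\nu|}(\partial^\nu\bar g_\sigma)^2\,dt\le CKA^2/s\le C\theta. \tag{2.2}$$

Tile $\mathbb R^{p+1}$ by cubes of side $s$, and keep those that meet $S^{p-1}\times[-1,1]$. There are at most $CK$ of them. Each has $\mu$-measure at most $C/K$, and they lie in at most $Cs^{1-p}$ columns parallel to the $t$-axis. On a cube $T$, the Sobolev inequality gives

$$z_\sigma(T):=\lfloor\sup_T\bar g_\sigma^2\rfloor\le Cs^{-p-1}\sum_{|\nu|\le p+1}\int_Ts^{2|\nu|}(\partial^\nu\bar g_\sigma)^2.$$

By equation 2.2, each column contributes at most $C\theta/s$ to $E_\sigma\sum_Tz_\sigma(T)$. Markov's inequality then shows that at least half of the sign vectors satisfy $\sum_Tz_\sigma(T)\le C\theta K$.

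For small $\theta$, there are at most $2^{K/10}$ nonnegative integer vectors $(z(T))_T$ with such a sum. Hence some set $\Sigma$ of at least $2^{0.9K-1}$ sign vectors shares one vector $z$. Let $G_0=1+z(T)$ on $T$ and $G_0=1$ elsewhere, and put $G(\omega,t)=\min\{G_0(\omega,t),G_0(-\omega,-t)\}$. Then $G$ is even, $|g_{A\sigma}|\le G$ for $\sigma\in\Sigma$, and $Z:=\int G\,d\mu\le1+C\theta\le2$.

Since $\sum_{i\le K/4}\binom Ki\le2^{0.82K}<|\Sigma|$, the Sauer–Shelah lemma gives a set $I$ with $|I|>K/4$ such that every $\tau\in\{\pm1\}^I$ extends to some $\sigma(\tau)\in\Sigma$. Define the distributions

$$\lambda=G\mu/Z,\qquad\tilde\lambda^\tau=(G+\zeta g_{A\sigma(\tau)})\mu/Z\le\sqrt B\,\lambda.$$

Take $\beta=1$ and $m=m_0\min\{1,K/n\}$. We have $(\kappa-m^2)\zeta A/Z\ge\gamma$. By claims 2 and 4 of theorem 1, the reweighting $P[Q^\tau,\tilde\lambda^\tau,m]$ shows that $d$ is $(0,\gamma,B)$-good for $P[Q^\tau,\lambda,m]$. As $\lambda$ does not depend on $\tau$, lemma 2 applies with $\eta_0=0$. It gives error at least $cm\ge c_B\min\{1,V/n\}$. ∎

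**2.3 Discussions of the Lower Bounds.**

*2.3.1 The Unweighted Vote.* The improved rate cannot come from a better analysis of the original classifier.

**Proposition 1.** *For $0<\gamma\le c$ there is a problem for which $d$ is strongly $(0,\gamma)$-good, but the unweighted vote of $n\le1/(20\gamma^2)$ random pairs has expected error at least $m_0/8$.*

**Proof.** Use the construction of theorem 2 with $K=1$, $\beta=1$, and $m=m_0$. The positive examples in $U$ have mass $m_0/2$. At almost all of them, the $n$ votes are independent signs with mean $3\gamma/2$. By Pinsker's inequality, their joint law is within total variation distance $1/4$ of fair signs. Their sum is therefore nonpositive with probability at least $1/4$. ∎

*2.3.2 Relation to Earlier Techniques.* Writing a smooth function as an integral of halfspaces is classical (Ito, 1991; Kůrková, Kainen, & Kreinovich, 1997), and lemma 1 is a quantitative instance. Reflecting a prototype to obtain a prescribed bisector is a standard device for nearest neighbor rules (see, e.g., Anthony, 2026). What theorem 1 adds is that all unwanted pairs cancel while every added prototype keeps a margin.

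Rates faster than $1/n$ were found by Audibert and Tsybakov (2007) under smoothness and low-noise conditions. The upper bound below assumes no smoothness of the distribution.

## 3 The Corrected Vote Algorithm

We now attain the bound of theorem 2. The algorithm combines chaining with exponential weights, as in the prediction of individual sequences (Cesa-Bianchi & Lugosi, 1999), and applies them to the sampling error of the vote. The bounds to be proved are trivial for $n<6$, so let $N=\lfloor n/3\rfloor\ge2$. Put

$$L=\lceil\log_2N\rceil,\qquad\bar\gamma=\min\{\gamma,N^{-1/2}\}.$$

Figure 1 shows the procedure. The corrections and the learning rate $\eta$ are specified afterward.

> **Input:** three groups of $N$ pairs and a test point $x$.
>
> 1. Let $\hat f$ be the average of $h_{a,b}$ over the first group.
> 2. From each pair of the third group, keep one member, chosen according to the class prior. This gives a list $(x_1,y_1),\dots,(x_N,y_N)$. Choose $\tau$ uniformly from $\{1,\dots,N\}$ and replace $x_\tau$ by $x$.
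> 3. From the unlabeled list and the second group, build corrections $\phi_k\in\mathbb R^N$, indexed by integer vectors $k$ with $\phi_0=0$, and a distribution $\pi$ on the indices. Expert $k$ predicts $\operatorname{sgn}[\hat f(x_v)+\phi_k(v)]$ at position $v$.
> 4. Let $\pi'(k)=(1-q)I[k=0]+q\pi(k)$, where $q=\frac12e^{-N\gamma^2}$. Draw $k$ with probability proportional to $\pi'(k)e^{-\eta M_k}$, where $M_k$ counts the mistakes of expert $k$ at positions before $\tau$.
>
> **Output:** the prediction of expert $k$ at position $\tau$.

Figure 1: The corrected vote.

Let $\mathcal F$ be generated by the unlabeled list and the second group. It is independent of the first group. For a random variable $X$, write $\|X\|_{\mathcal F}=E[X^2\mid\mathcal F]^{1/2}$.

**Lemma 3.** *Suppose there is a random index $k^*$ with $|\hat f(x_v)+\phi_{k^*}(v)-f(x_v)|<\gamma$ for all $v$, and that $E\|\ln(1/\pi(k^*))\|_{\mathcal F}\le D$, where $D\ge1$. Then, for a suitable $\eta$, the expected error is at most*

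$$\epsilon+2\sqrt{\epsilon\Gamma}+2\Gamma,\qquad\text{where }\Gamma=CDe^{-cN\gamma^2}/N.$$

**Proof.** With the test label restored, the list is an independent sample from the problem, and it is independent of $\tau$. The expected error is therefore $1/N$ times the expected number of mistakes of exponential weights run through the whole list.

For every list and every expert $k$ that makes $M$ mistakes on it, this number is at most

$$\frac{\eta M+\ln(1/\pi'(k))}{1-e^{-\eta}}\le(1+\eta)M+(1+1/\eta)\ln\frac1{\pi'(k)}$$

(Freund & Schapire, 1997).

Let $\mathcal A$ be the event $\max_v|\hat f(x_v)-f(x_v)|\ge\gamma$. Any $l$ base classifiers produce at most $Cl^p$ sign patterns on $\mathbb R^p$. So the functions $(a,b)\mapsto h_{a,b}(x)$, indexed by $x$, form a VC class. The uniform deviation bound for such classes gives $\Pr(\mathcal A\mid\mathcal F)\le Ce^{-cN\gamma^2}$ (van der Vaart & Wellner, 1996, sec. 2.14).

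Compare with $k=k^*$ on $\mathcal A$ and with $k=0$ otherwise. This expert is correct on every listed example with margin $\gamma$, so $EM\le\epsilon N$. By the conditional Cauchy–Schwarz inequality,

$$E\ln\frac1{\pi'(k)}\le2q+Ce^{-cN\gamma^2}(N\gamma^2+1+D)\le N\Gamma.$$

Take $\eta=\min\{1,\sqrt{\Gamma/\epsilon}\}$, with $\eta=1$ if $\epsilon=0$. ∎

**3.1 A Tree of Comparisons.** Let $\rho(u,v)=\Pr(h_{a,b}(x_u)\ne h_{a,b}(x_v))$ for a random pair $(a,b)$, and let $\hat\rho(u,v)$ be the corresponding frequency in the second group. These are pseudometrics of Kendall type (compare Kleindessner & von Luxburg, 2017).

Put $T_0=\{1\}$. For $1\le j\le L$, extend $T_{j-1}$ greedily to a maximal set $T_j$ of indices whose pairwise $\hat\rho$-distances exceed $2^{-j}$. Put $T_{L+1}=\{1,\dots,N\}$. The *level* $j(v)$ is the least $j$ with $v\in T_j$.

Each $v$ of level $j\ge1$ is assigned a parent $v^-\in T_{j-1}$ with $\hat\rho(v,v^-)\le2^{1-j}$. Write $\rho_v=\rho(v,v^-)$, and put $\rho_1=1$ for the root.

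**Lemma 4.** *For $0\le j\le L+1$, we have $|T_j|\le C2^{jp}$ and*

$$E\sum_{v:\,j(v)=j}(\rho_v+1/N)^{p+1}\le C2^{-j}.$$

**Proof.** The case $j=0$ is trivial, and so is the size bound for $j\ge L$. Since $1/N\le4\cdot2^{-j}$, the size bound takes care of the term $1/N$. We condition on the list throughout.

Suppose $p\ge2$. We use Haussler's packing lemma (Haussler, 1995; Matoušek, 1999, chap. 5). It states that if a family of subsets of an $N$-set has $O(l^p)$ traces on any $l$ elements, then a subfamily with pairwise symmetric differences above $\theta N\ge1$ has $O(\theta^{-p})$ members. Applied to the sign patterns of the points on the second group, it bounds $|T_j|$.

The Chernoff bound gives $\Pr(\hat\rho\le\rho/2)\le e^{-N\rho/8}$ for each pair of indices. So, with probability at least $1-N^{-2}$, all pairs satisfy $\rho\le2\hat\rho+32\ln N/N$. Hence

$$E\sum_{j(v)=j}\rho_v^{p+1}\le C2^{jp}2^{-j(p+1)}+CN(\ln N/N)^{p+1}+1/N\le C2^{-j}.$$

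Suppose $p=1$. Let $G_v$ be the $\rho$-distance from $v$ to the leftmost point of the list. Base classifiers are monotone, so the events that a pair separates $x_v$ from that point are nested. Therefore $\rho(u,v)=|G_u-G_v|$. We may also write

$$N\hat\rho(u,v)=|I_u-I_v|,\qquad I_v=\#\{i:\xi_i\le G_v\},$$

with $\xi_1,\dots,\xi_N$ independent and uniform on $[0,1]$. The size bound follows.

For $1\le j\le L$, divide $\{0,\dots,N\}$ into at most $2^j$ blocks of length $M=\lceil2N2^{-j}\rceil\le4N2^{-j}$. A block $[lM,(l+1)M)$ contains $I_v$ for at most four $v\in T_j$. For such $v$ of level $j$, both $G_v$ and $G_{v^-}$ lie between the order statistics $\xi_{((l-1)M)}$ and $\xi_{((l+2)M)}$, read as 0 or 1 when out of range. This spacing has second moment at most $3M(3M+1)/N^2\le C4^{-j}$. Summing over the blocks gives $C2^{-j}$.

For $j=L+1$, at most one $\xi_i$ lies between $G_v$ and $G_{v^-}$. Since $G_v$ is fixed, $\Pr(\rho_v>t)\le2\Pr(\mathrm{Bin}(N,t)\le1)$ on the event that $v$ has this level. Each of the $N$ indices thus contributes $O(N^{-2})$ to the expectation. ∎

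**3.2 Corrections Along the Tree.** Define the critical level $j_0\ge0$ by $2^{-j_0}=N\bar\gamma^2$, and put $t_j=1+|j-j_0|$. Let $\delta_j$ be the integer power of two in the interval $(\bar\gamma/(4t_j^2),\ \bar\gamma/(2t_j^2)]$.

The indices are the vectors $k\in\mathbb Z^N$ with $|k_v|\delta_{j(v)}\le5$ for all $v$. Define

$$\phi_k(v)=\sum_{u\text{ on the path from the root to }v}k_u\delta_{j(u)},\qquad\pi(k)\propto\exp\Big(-(p+1)\sum_vt_{j(v)}|k_v|\Big).$$

The path sums lie on a grid whose size is polynomial in $n$ and $1/\gamma$. Step 4 of Figure 1 can therefore be carried out by dynamic programming on the tree, with polynomially many arithmetic operations. The points enter only through the comparisons $h_{a,b}(x_v)$.

**Theorem 4.** *Let $0\le\epsilon\le1$, $0<\gamma\le1$, and $n\ge1$. If the Euclidean distance on $\mathbb R^p$ is strongly $(\epsilon,\gamma)$-good, then the corrected vote has expected error at most*

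$$\epsilon+Ce^{-cn\gamma^2}(\sqrt{\epsilon r}+r).$$

**Proof.** Put $D_0=2^{j_0p}=\max\{1,(N\gamma^2)^{-p}\}$. We verify the hypotheses of lemma 3 with $D=CD_0$.

Let $\Delta_v=(f-\hat f)(x_v)-(f-\hat f)(x_{v^-})$, omitting the second term at the root. Let $k_v^*$ be an integer nearest to $\Delta_v/\delta_{j(v)}$. This is an admissible index because $|\Delta_v|\le4$. The increments telescope along each path, and a path meets each level at most once. Therefore

$$|\hat f(x_v)+\phi_{k^*}(v)-f(x_v)|\le\sum_j\frac{\delta_j}2\le\frac{\bar\gamma}4\sum_jt_j^{-2}<\gamma.$$

By lemma 4, the logarithm of the normalizing constant of $\pi$ is at most

$$3\sum_ve^{-(p+1)t_{j(v)}}\le C\sum_j2^{jp}e^{-(p+1)|j-j_0|}\le CD_0.$$

It remains to show that $\sum_jt_j\,E\sum_{j(v)=j}\|k^*_v\|_{\mathcal F}\le CD_0$. Given $\mathcal F$, the increment $\Delta_v$ is an average of $N$ independent centered variables, each bounded by 4 and with variance at most $4\rho_v$. Bernstein's inequality gives, for each fixed $l\ge1$,

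$$E[|\Delta_v|^l\mid\mathcal F]^{1/l}\le C_l\sqrt{(\rho_v+1/N)/N}.$$

Fix $v$ of level $j$ and put $w=2|\Delta_v|/\delta_j$. We have $k_v^*=0$ if $w<1$, and $|k_v^*|\le w$ otherwise. Thus $|k_v^*|\le\min\{w,w^{2p+2}\}$, and

$$\|k_v^*\|_{\mathcal F}\le C\min\{s_v^{1/2},s_v^{p+1}\},\qquad s_v=t_j^4\,2^{j_0}(\rho_v+1/N).$$

For $j\ge j_0$, lemma 4 gives

$$E\sum_{j(v)=j}s_v^{p+1}\le Ct_j^{4p+4}D_0\,2^{-(j-j_0)}.$$

For $j<j_0$, lemma 4 and Hölder's inequality give $E\sum_{j(v)=j}(\rho_v+1/N)^{1/2}\le C2^{j(p-1/2)}$, so

$$E\sum_{j(v)=j}s_v^{1/2}\le Ct_j^2D_0\,2^{-(j_0-j)(p-1/2)}.$$

After multiplication by $t_j$, both bounds sum over $j$ to $O(D_0)$. By Minkowski's inequality, lemma 3 applies with $D=CD_0$.

Decreasing $c$ to absorb powers of $n\gamma^2$, we obtain $\Gamma\le Cn^{-(p+1)}\gamma^{-2p}e^{-cn\gamma^2}$. This proves the theorem when $r<1$. When $r=1$, we have $n\gamma^2\le1$ and the claim is trivial. ∎

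For $p\ge2$, the proof uses only that any $l$ base classifiers have $O(l^p)$ sign patterns. It therefore covers every dissimilarity function with this property.

Solving theorems 2 and 4 for $n$ gives the optimal replacement for the sample size $(4/\gamma^2)\ln(1/\delta)$ of Wang et al. (2009).

**Corollary 1.** *Let $0<\gamma,\delta\le c$. Under strong $(0,\gamma)$-goodness of the Euclidean distance on $\mathbb R^p$, the number of pairs necessary and sufficient for expected error $\delta$ is*

$$\Theta\big((\gamma^{2p}\delta)^{-1/(p+1)}\big)\ \text{ if }\delta\ge\gamma^2,\qquad\Theta\big(\gamma^{-2}\ln(e\gamma^2/\delta)\big)\ \text{ if }\delta\le\gamma^2.$$

## 4 Learning with the $l_1$ and $l_\infty$ Distances

The benchmark experiments of Wang et al. (2009) use the $l_1$ and $l_\infty$ distances. Both are *polyhedral*: they come from a norm of the form $\max_{u\in\mathcal U}u\cdot x$ with $\mathcal U$ finite. For such distances the dimension disappears from the exponent. In this section the constants may depend on the norm, and the learner uses coordinates.

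**Theorem 5.** *Let $d$ be a polyhedral distance on $\mathbb R^p$, and put $r_1=\min\{1,(n\gamma)^{-2}\}$. For $0\le\epsilon\le c$, $0<\gamma\le c$, and $n\ge1$,*

$$ce^{-Cn\gamma^2}(\sqrt{\epsilon r_1}+r_1)\le\mathcal R_n(\epsilon,\gamma)-\epsilon\le C(\ln en)^Ce^{-cn\gamma^2}(\sqrt{\epsilon r_1}+r_1).$$

**Proof.** Every line in a normed space is isometric to $\mathbb R$, so theorem 2 with $p=1$ gives the lower bound.

For the upper bound, observe that $h_{a,b}(x)=1$ exactly when some $u\in\mathcal U$ satisfies

$$(u-u')\cdot x>u\cdot b-u'\cdot a\quad\text{for all }u'\in\mathcal U.$$

Thus $h_{a,b}$ is a Boolean function of $M=|\mathcal U|^2$ threshold conditions whose directions do not depend on $(a,b)$. In particular, $l$ base classifiers have $O(l^p)$ sign patterns, so lemma 3 remains valid.

Sort the list along each of these $M$ directions. This assigns to each position $v$ a vector of ranks in $\{1,\dots,2^L\}^M$. Each threshold condition, and its negation, selects a prefix or suffix of the ranks. Such a set is a disjoint union of at most $L+1$ dyadic intervals. Consequently

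$$h_{a,b}(x_v)=\sum_R\alpha_R(a,b)\,I[v\in R],$$

where $R$ ranges over the dyadic boxes of rank vectors, $\alpha_R\in\{0,\pm1\}$, and at most $(2L+2)^M$ coefficients are nonzero. There are at most $(4N)^M$ boxes, and each position lies in $(L+1)^M$ of them.

Let $\delta=\bar\gamma/(L+1)^M$. For integer vectors $k=(k_R)$, define

$$\phi_k(v)=\delta\sum_{R\ni v}k_R,\qquad\pi(k)\propto(4N)^{-(M+1)\sum_R|k_R|}.$$

The normalizing constant is $O(1)$. Let $\Delta_R$ be the expectation of $\alpha_R$ minus its average over the first group, and let $k_R^*$ be an integer nearest to $\Delta_R/\delta$. Then $|\hat f(x_v)+\phi_{k^*}(v)-f(x_v)|\le\bar\gamma/2$ and $\sum_R|k_R^*|\le4|\Delta|^2/\delta^2$.

Given $\mathcal F$, the vector $\Delta$ is an average of $N$ independent centered vectors of squared length at most $CL^M$. Expanding the fourth moment gives $E[|\Delta|^4\mid\mathcal F]\le CL^{2M}/N^2$. Lemma 3 therefore applies with $D=CL^{3M+1}/(N\bar\gamma^2)$, and the upper bound follows as in theorem 4. ∎

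## 5 Conclusion

For the Euclidean distance in fixed dimension, and for small $\epsilon$ and $\gamma$, we determined the minimax error under strong goodness up to constant factors and the constant in the exponential. The unweighted vote is polynomially suboptimal, and correcting its sampling error along a tree of comparisons attains the optimal rate. When $\epsilon=0$, the error falls as $n^{-(p+1)}$ between $n=V$ and $n=\gamma^{-2}$. Any fixed amount of hidden reweighting reduces this to $1/n$.

We have not determined the dependence on $p$, and the constants in our lower bounds deteriorate rapidly as $p$ grows. The best constant in the exponential and the exact logarithmic factors for polyhedral distances also remain open.
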